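# SEMICONCAVITY OF THE VALUE FUNCTION AND THE SHAPE OF THE STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

Discounted control problems for the system $\dot y=\alpha$, constrained to the closure of a smooth bounded domain, are studied. The control set is any compact convex neighborhood of the origin. The running cost is $C^1$ in the state, convex in the control, and differentiable at the zero control. The value function is shown to be semiconcave up to the boundary, for all such data and all large discount factors, if and only if the boundary has positive principal curvatures. The restriction on the discount factor can be dropped in the plane; in higher dimensions it can be dropped exactly for ellipsoids. Optimality conditions are then deduced.

## 1. Introduction.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with boundary $\Gamma$, and let $B\subset \mathbb R^n$ be a control set. A solution of

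$$\dot y(t)=\alpha(t)\in B\quad\text{for a.e. }t>0,\qquad y(0)=x\in\overline\Omega, \tag{1.1}$$

is called admissible if it remains in $\overline\Omega$. Given a running cost $L$ and a discount factor $\lambda>0$, the value function of the constrained problem is

$$v(x)=\inf\Big\{\int_0^\infty e^{-\lambda t}L(y(t),\dot y(t))\,dt:\ y\text{ admissible},\ y(0)=x\Big\}. \tag{1.2}$$

It is the constrained viscosity solution, in the sense of Soner [16], of

$$\lambda v+H(x,\nabla v)=0,\qquad H(x,p)=\max_{a\in B}\,[-p\cdot a-L(x,a)]. \tag{1.3}$$

We shall use the following assumptions.

- **(H1)** $B$ is compact and convex, and $0$ is an interior point of $B$.
- **(H2)** $L:\mathbb R^n\times B\to\mathbb R$ is continuous, convex in $a$, and has a continuous gradient $L_x$.
- **(H3)** For each $x\in\Gamma$, the function $L(x,\cdot)$ is differentiable at $a=0$.

Thus $B$ may be a polytope and $L$ may have corners in $a$. Condition (H3) says that $H(x,\cdot)$ has a single minimum point. It is automatic if $L$ is $C^1$ or does not depend on the control.

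Without a state constraint, semiconcavity of the value function requires regularity of the data in $x$ only, since one can translate an optimal trajectory (see [9]). A constraint destroys this argument. Cannarsa and Pignotti [8] raised the problem of finding conditions that restore semiconcavity, referring to [7] for counterexamples and for a one-dimensional result. They solved it when $B$ is the unit ball and $L=L(x)$ is semiconcave, nonnegative and zero on $\Gamma$, with $\lambda$ large unless $\Omega$ is convex. In that case (1.2) is an exit time problem, and trajectories need not travel along $\Gamma$.

Later results allow motion along the boundary. Cannarsa, Capuani and Cardaliaguet [6] obtained a modulus $cr^{1/2}$ for finite horizon problems with a smooth uniformly convex Lagrangian. Albano, Basco and Cannarsa [1] proved that the same modulus holds, and is optimal, for the Riemannian distance around an obstacle; the singularities of this distance are studied further in [2]. Han [11] gave conditions for a linear modulus when $H=|p|^q-f(x)$, $1<q\le2$. See also [13] for Neumann conditions. The estimates in [6], [1], [11] rest on the smoothness of the Lagrangian in the velocity. They do not apply, for instance, when $B$ is a cube.

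In this paper we show that the curvature of $\Gamma$ can take the place of that smoothness, and we determine the domains for which this happens. Call $\Omega$ *strongly convex* if $\Gamma$ is of class $C^3$ and its principal curvatures with respect to the inner normal are positive. Fix the unit of time by requiring that $B$ lie in the unit ball. For domains with $C^\infty$ boundary and data satisfying (H1)–(H3), our results are the following.

- If $\Omega$ is an ellipsoid, or a strongly convex plane domain, then $v$ is semiconcave on $\overline\Omega$ for all $B$, $L$ and $\lambda>0$.
- If $\Omega$ is any other strongly convex domain, then $v$ is semiconcave on $\overline\Omega$ for all $B$ and $L$ when $\lambda$ exceeds a constant depending only on $\Omega$. For every small $\lambda$ there is a counterexample.
- If $\Omega$ is not strongly convex, even if it is strictly convex, there is a counterexample for every $\lambda>0$.

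The modulus on $\overline\Omega$ comes from a compactness argument and is not explicit. Inside a strongly convex domain we obtain the local modulus $cr^{1/2}$, provided that $L_x$ is Lipschitz in $x$ and $\lambda$ is large enough. We do not know whether this exponent is optimal.

The proof has two parts. First, we reduce semiconcavity to the uniqueness of the dual arc of each optimal trajectory. Second, we observe that the difference of two dual arcs is orthogonal to the velocity, and we find a quadratic form in this difference that changes only through the third derivatives of a defining function of $\Omega$. These derivatives vanish for an ellipsoid. For other strongly convex domains in dimension $n\ge3$, they produce closed boundary trajectories across which $v$ has a convex corner.

Section 2 collects notation and known facts. The reduction to dual arcs is carried out in Section 3. The positive results are proved in Section 4 and their converses in Section 5. In Section 6 we characterize the control sets for which no condition on the shape of $\Omega$ is needed when $L=L(x)$, and we derive optimality conditions.

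## 2. Preliminaries.

Assumptions (H1) and (H2) are in force throughout, and $\Gamma$ is at least of class $C^1$. We fix a function $\rho\in C^1(\mathbb R^n)$, as smooth as $\Gamma$, that is positive in $\Omega$, negative outside $\overline\Omega$, and satisfies $\nabla\rho\ne0$ on $\Gamma$. After a cutoff away from $\overline\Omega$, we may suppose that $\rho$ is constant and $L=0$ for large $|x|$. The letter $C$ denotes positive constants that may change from line to line.

A strongly convex domain is convex, and for such a domain we choose $\rho$ so that

$$A(x):=-D^2\rho(x)\quad\text{is positive definite on }\overline\Omega .$$

For example, one can take $1$ minus the square of the gauge of $\Omega$, regularized near its center. We then set

$$\kappa=\max\Big\{\frac{|D^3\rho(x)(a,\xi,\xi)|}{2\langle A(x)\xi,\xi\rangle}:\ x\in\overline\Omega,\ a\in B,\ |\xi|=1\Big\}. \tag{2.1}$$

This number does not depend on $L$. For an ellipsoid we take $\rho$ quadratic near $\overline\Omega$, so that $\kappa=0$.

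A *modulus* is a nondecreasing upper semicontinuous function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. As in [8], a function $u$ is *semiconcave* on $\overline\Omega$ if there is a modulus $\omega$ such that

$$su(x)+(1-s)u(x')-u(sx+(1-s)x')\le s(1-s)|x-x'|\,\omega(|x-x'|) \tag{2.2}$$

whenever $[x,x']\subset\overline\Omega$ and $s\in[0,1]$. We write $\nabla^+u$ for the Fréchet superdifferential and $\nabla^*u$ for the set of limits of gradients. The next facts can be found in [9, Chapters 2 and 3].

**Theorem 2.1.** *If $u$ satisfies (2.2) and $x\in\Omega$, then $\nabla^+u(x)=\operatorname{co}\nabla^*u(x)\neq\emptyset$, and*

$$u(x')\le u(x)+q\cdot(x'-x)+|x'-x|\,\omega(|x'-x|)$$

*for $q\in\nabla^+u(x)$ and $[x,x']\subset\overline\Omega$. Moreover, a continuous function on a ball that satisfies $u(x+h)+u(x-h)-2u(x)\le C|h|^{3/2}$ is semiconcave there with modulus $C'r^{1/2}$.*

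We also need the theorem of Maschke, Pick and Berwald, according to which a nondegenerate hypersurface with vanishing Fubini–Pick form lies on a quadric (see [14, Chapter II]). For the graph of a function $\varphi$ over its tangent plane, this form is proportional to the part of $D^3\varphi(0)$ that is trace-free with respect to $D^2\varphi(0)$. The theorem therefore gives the following statement.

**Theorem 2.2.** *Let $n\ge3$, and let $\Omega$ be a strongly convex $C^\infty$ domain that is not an ellipsoid. Then at some point, where $\Gamma$ is written as the graph of $\varphi$ over its tangent plane, the polynomial $D^3\varphi(0)(q,q,q)$ is not divisible by $D^2\varphi(0)(q,q)$.*

Finally, we recall some standard properties of problem (1.2). By (H1), any two points $x,x'\in\overline\Omega$ can be joined by an admissible trajectory in a time at most $C|x-x'|$. Hence $v$ is Lipschitz continuous on $\overline\Omega$ for every $\lambda>0$. If $z_k\to z$ locally uniformly and $\dot z_k\in B$, then $\dot z\in B$ and, by convexity,

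$$\liminf_{k\to\infty}\int_Ie^{-\lambda t}L(z_k,\dot z_k)\,dt\ge\int_Ie^{-\lambda t}L(z,\dot z)\,dt \tag{2.3}$$

for every interval $I\subset[0,\infty)$. So optimal trajectories exist, and locally uniform limits of optimal trajectories are optimal.

## 3. Dual arcs and semiconcavity.

Let us set

$$G(x,p,a)=p\cdot a+L(x,a)-\lambda v(x).$$

Let $y$ be an optimal trajectory. We call $p:[0,\infty)\to\mathbb R^n$ a *dual arc* of $y$ if there is a nonnegative Radon measure $\mu$ on $[0,\infty)$, supported in $\{t:y(t)\in\Gamma\}$, such that

$$e^{-\lambda t}p(t)=p(0)-\int_0^te^{-\lambda s}L_x(y,\dot y)\,ds+\int_{[0,t)}\nabla\rho(y)\,d\mu\qquad\forall t\ge0, \tag{3.1}$$

$$G(y(t),p(t),a)\ge0\qquad\forall t\ge0,\ \forall a\in B, \tag{3.2}$$

$$G(y(t),p(t),\dot y(t))=0\qquad\text{for a.e. }t\ge0. \tag{3.3}$$

These are the conditions of the constrained maximum principle (see [17]), together with the identity $\lambda v+H=0$ almost everywhere along the arc. Note that $\mu$ may have an atom at $0$, and that (3.2) is required at $t=0$ as well.

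**Theorem 3.1.** *Assume (H1), (H2) and $\Gamma\in C^1$. Suppose that, for each optimal trajectory, all its dual arcs have the same initial value. Then $v$ is semiconcave on $\overline\Omega$.*

In mathematical programming, uniqueness of multipliers is a classical source of directional differentiability of optimal values (see [5]). Here we need a version that is uniform up to $\Gamma$. It is provided by the next lemma, whose proof uses the familiar device of a penalty adapted to a given minimizer (see [3]).

**Lemma 3.2.** *Let $x_k\to x$ and $h_k\to0$, with $h_k\neq0$ and $[x_k,x_k+h_k]\subset\overline\Omega$. Let $y_k$ be optimal at $x_k$, and let $y_k\to y$ locally uniformly. Then $y$ has a dual arc $p$ such that, along a subsequence,*

$$v(x_k+h_k)-v(x_k)\le p(0)\cdot h_k+o(|h_k|). \tag{3.4}$$

*Proof.* Put $y_k(t)=x_k$ for $t<0$ and $\rho_-=\max\{-\rho,0\}$. Define

$$L_k(t,z,a)=L(z,a)+|z-y_k(t)|^2+N_k\,\rho_-(z)^2,$$

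$$u_k(t,z)=\min\Big\{\int_0^\infty e^{-\lambda s}L_k(t+s,\eta(s),\dot\eta(s))\,ds:\ \eta(0)=z,\ \dot\eta\in B\Big\}.$$

This problem has no state constraint, and $u_k$ is locally Lipschitz. Clearly $u_k(0,x_k)\le v(x_k)$. For fixed $k$, minimizers starting at $x_k+h_k$ accumulate only at admissible trajectories as $N_k\to\infty$. By (2.3), we can therefore fix $N_k\ge k$ so that $u_k(0,x_k+h_k)\ge v(x_k+h_k)-|h_k|^2$.

Choose $s_k\in(0,1)$ at which the Lipschitz function $s\mapsto u_k(0,x_k+sh_k)$ is differentiable, with derivative no smaller than its increment over $[0,1]$. Let $\eta_k$ be a minimizer for $u_k(0,x_k+s_kh_k)$, and set

$$(r_k(t),p_k(t))=\int_t^\infty e^{-\lambda(s-t)}\,(\partial_tL_k,\nabla_zL_k)(s,\eta_k,\dot\eta_k)\,ds .$$

Translating the tail of $\eta_k$ in time and space, we see that $(r_k(t),p_k(t))\in\nabla^+u_k(t,\eta_k(t))$ for all $t\ge0$. By the choice of $s_k$, it follows that

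$$v(x_k+h_k)-v(x_k)\le p_k(0)\cdot h_k+|h_k|^2. \tag{3.5}$$

The dynamic programming principle, applied with a constant control, gives

$$r_k(t)+p_k(t)\cdot a+L_k(t,\eta_k(t),a)\ge\lambda u_k(t,\eta_k(t))\qquad\forall t\ge0,\ \forall a\in B. \tag{3.6}$$

Applied backward along $\eta_k$, it shows that equality holds in (3.6) for $a=\dot\eta_k(t)$ and a.e. $t$.

We now let $k\to\infty$, passing to subsequences without further mention. From $\eta_k(0)$ one can reach $x_k$ along the segment in a time $O(|h_k|)$ and then follow $y_k$. Hence $u_k(0,\eta_k(0))\le v(x)+o(1)$. Since $N_k\to\infty$, the arcs $\eta_k$ converge locally uniformly to an admissible trajectory starting at $x$, whose cost is at least $v(x)$. By (2.3),

$$\int_0^\infty e^{-\lambda t}\big[\,|\eta_k-y_k|^2+N_k\rho_-(\eta_k)^2\big]dt\to0 . \tag{3.7}$$

So the limit is $y$, and the cost of $\eta_k$ tends to the cost of $y$. Using (2.3) on an interval $I$ and on its complement, we obtain

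$$\int_Ie^{-\lambda t}L(\eta_k,\dot\eta_k)\,dt\to\int_Ie^{-\lambda t}L(y,\dot y)\,dt. \tag{3.8}$$

In particular, $r_k(t)\to0$ and $u_k(t,\eta_k(t))\to v(y(t))$, with uniform bounds on bounded intervals.

Next, consider $\Phi_k(w)=\int_Ie^{-\lambda t}L(\eta_k+w,\dot\eta_k)\,dt$ for $w\in\mathbb R^n$, and define $\Phi$ in the same way with $y$. We have $\Phi_k(0)\to\Phi(0)$ and $\liminf\Phi_k(w)\ge\Phi(w)$, and the gradients $\nabla\Phi_k$ are bounded and equicontinuous. Thus any cluster point $g$ of $\nabla\Phi_k(0)$ satisfies $g\cdot w\ge\nabla\Phi(0)\cdot w-o(|w|)$. Therefore $g=\nabla\Phi(0)$, that is,

$$\int_Ie^{-\lambda t}L_x(\eta_k,\dot\eta_k)\,dt\to\int_Ie^{-\lambda t}L_x(y,\dot y)\,dt. \tag{3.9}$$

Let $P_k=e^{-\lambda t}p_k$ and $d\mu_k=2N_ke^{-\lambda t}\rho_-(\eta_k)\,dt$. Then

$$dP_k=-e^{-\lambda t}\big[L_x(\eta_k,\dot\eta_k)+2(\eta_k-y_k)\big]dt+\nabla\rho(\eta_k)\,d\mu_k. \tag{3.10}$$

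By (H1), (3.6) and (3.7), the sequence $p_k$ is bounded in $L^1(0,T)$ for every $T$. The sequence $p_k(0)$ is also bounded, because $\eta_k(0)\in\overline\Omega$. Let $W$ be a smooth vector field with $W\cdot\nabla\rho\ge1$ near $\Gamma$. Multiply (3.10) by $(T+1-t)_+W(\eta_k)$ and integrate by parts. For large $k$, the point $\eta_k(t)$ is close to $\Gamma$ whenever $t\le T+1$ lies in the support of $\mu_k$. We conclude that $\mu_k([0,T])$ is bounded.

Hence $p_k(0)$ converges to a vector $p(0)$, and $\mu_k$ converges vaguely on $[0,\infty)$ to a measure $\mu$ supported in $\{t:y(t)\in\Gamma\}$. Define $p$ by (3.1). By (3.9) and (3.10), $p_k(t)\to p(t)$ outside a countable set, with locally uniform bounds.

In view of (3.7), we can pass to the limit in (3.6) at $t=0$ and at a.e. $t>0$. Since $p$ is left continuous, this proves (3.2). To obtain (3.3), multiply the equality case of (3.6) by $e^{-\lambda t}$, integrate over a bounded interval, and use (3.7), (3.8) and the weak convergence of $\dot\eta_k$. Finally, (3.5) gives (3.4). $\square$

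**Remark 3.3.** Taking $x_k=x$ and $y_k=y$, we see that every optimal trajectory has a dual arc. By (H1) and (3.2), all dual arcs are bounded by one constant. Also, $p(t_0+\cdot)$ is a dual arc of $y(t_0+\cdot)$. Put $P=e^{-\lambda t}p$. Integrating $d(P\cdot W(y))$ over $[j,j+1)$, with $W$ as above, gives $\mu([j,j+1))\le Ce^{-\lambda j}$. Consequently,

$$|dP|([j,j+1))\le Ce^{-\lambda j},\qquad j=0,1,\dots \tag{3.11}$$

*Proof of Theorem 3.1.* Since $v$ is Lipschitz, the ratio between the left-hand side of (2.2) and $s(1-s)|x-x'|$ is bounded. If $v$ is not semiconcave, there exist $\varepsilon>0$, $s_k\in(0,1)$, points $x_k$ and nonzero vectors $w_k\to0$ such that

$$s_kv(x_k+(1-s_k)w_k)+(1-s_k)v(x_k-s_kw_k)-v(x_k)\ge\varepsilon s_k(1-s_k)|w_k|,$$

the corresponding segments being contained in $\overline\Omega$. We may assume that optimal trajectories $y_k$ at $x_k$ converge to some $y$. Apply Lemma 3.2 first with $h_k=(1-s_k)w_k$ and then, along the resulting subsequence, with $h_k=-s_kw_k$. The two dual arcs have the same initial value, so the linear terms cancel. The left-hand side above is then at most $o(s_k(1-s_k)|w_k|)$, a contradiction. $\square$

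## 4. Semiconcavity in strongly convex domains.

In this section $\Omega$ is strongly convex and $\kappa$ is given by (2.1). We prove the following two results.

**Theorem 4.1.** *Assume (H1)–(H3), and let $\Omega$ be strongly convex. If $\lambda>\kappa$, or if $n=2$ and $\lambda>0$, then $v$ is semiconcave on $\overline\Omega$. In particular, on an ellipsoid $v$ is semiconcave for every $\lambda>0$.*

**Theorem 4.2.** *Assume (H1), (H2), and let $\Omega$ be strongly convex. Suppose that $L_x$ is Lipschitz in $x$, uniformly in $a$, and that $\lambda>2\kappa$. Then*

$$v(x+h)+v(x-h)-2v(x)\le C\Big(|h|^2+\frac{(\nabla\rho(x)\cdot h)^2}{\rho(x)}\Big)^{3/4} \tag{4.1}$$

*whenever $x\in\Omega$ and $x\pm h\in\overline\Omega$. Hence $v$ is locally semiconcave in $\Omega$ with a modulus of the form $cr^{1/2}$.*

Three lemmas are needed for Theorem 4.1. Assumption (H3) enters only through the first one.

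**Lemma 4.3.** *Assume (H3). Let $x\in\Gamma$, and let $q_0\ne q_1$ satisfy $G(x,q_j,\cdot)\ge0$ on $B$ for $j=0,1$. Then there exists $b\in\mathbb R^n$ such that, for $(x',q)$ near $(x,q_1)$ and $a\in B$,*

$$G(x',q,a)=0\ \Longrightarrow\ b\cdot a\ge1 .$$

*Proof.* Let $q_*=-\nabla_aL(x,0)$ and $\beta=L(x,0)-\lambda v(x)\ge0$. If $\beta=0$, both functions $G(x,q_j,\cdot)$ have an interior minimum at $0$, and so $q_0=q_*=q_1$. Hence $\beta>0$. By convexity, $G(x,q_*,a)\ge\beta$ on $B$. If $G(x',q,a)=0$ and $(x',q)$ is close to $(x,q_1)$, then $G(x,q_1,a)\le\beta/2$. Subtracting, we get $(q_*-q_1)\cdot a\ge\beta/2$. $\square$

Continuity of dual arcs is usually derived from uniform convexity of the cost in the control (see [10]). Here it follows from the curvature of $\Gamma$.

**Lemma 4.4.** *Assume (H3). Then every dual arc is continuous on $[0,\infty)$.*

*Proof.* By Remark 3.3 it is enough to exclude an atom of $\mu$ at $0$. Suppose that $m=\mu(\{0\})>0$. Put $x=y(0)\in\Gamma$, $\nu=\nabla\rho(x)$, $q_0=p(0)$ and $q_1=p(0+)=q_0+m\nu$. By (3.2), Lemma 4.3 applies. Together with (3.3), it gives

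$$|y(t)-x|\ge t/|b|\qquad\text{for small }t>0. \tag{4.2}$$

Let $Z=\{a\in B: G(x,q_1,a)=0,\ \nu\cdot a\ge0\}$. For $a\in Z$ we have $0\le G(x,q_0,a)=-m\,\nu\cdot a\le0$. Thus

$$\nu\cdot a=0\quad\text{and}\quad G(x,q_0,a)=0\qquad\forall a\in Z.$$

Consider the times $t$ at which (3.3) holds and $\nu\cdot\dot y(t)>0$. As such times tend to $0$, every cluster point of $\dot y(t)$ lies in $Z$. So we can choose $a_t\in Z$ with $\dot y(t)-a_t\to0$. By (3.1), $p(t)-q_0=\mu([0,t))\,\nu+O(t)$. Therefore

$$\begin{aligned}0&\ge[G(y,p,\dot y)-G(y,p,a_t)]+[G(x,q_0,a_t)-G(x,q_0,\dot y)]\\&=(p-q_0)\cdot(\dot y-a_t)+[L(y,\dot y)-L(x,\dot y)]-[L(y,a_t)-L(x,a_t)]\\&\ge m\,\nu\cdot\dot y(t)-o(t),\end{aligned}$$

where the last step uses the uniform continuity of $L_x$. At almost all other times $\nu\cdot\dot y\le0$. It follows that $\nu\cdot(y(t)-x)\le o(t^2)$.

On the other hand, $\rho(y(t))\ge0$ and $\rho$ is uniformly concave, so $|y(t)-x|^2\le C\,\nu\cdot(y(t)-x)$. This contradicts (4.2). $\square$

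**Lemma 4.5.** *Under the assumptions of Theorem 4.1, each optimal trajectory has exactly one dual arc.*

*Proof.* Let $p^0,p^1$ be dual arcs of $y$, with measures $\mu^0,\mu^1$, and put $\delta=e^{-\lambda t}(p^1-p^0)$. Then $\delta$ is continuous, has locally bounded variation, and satisfies

$$d\delta=\nabla\rho(y)\,d(\mu^1-\mu^0),\qquad\delta\cdot\dot y=0\ \text{ a.e.},\qquad|\delta(t)|\le Ce^{-\lambda t}. \tag{4.3}$$

For $x\in\overline\Omega$ and $q\in\mathbb R^n$ define

$$E(x,q)=\min_{s\in\mathbb R}\Big\{\big\langle A(x)^{-1}(q-s\nabla\rho(x)),\,q-s\nabla\rho(x)\big\rangle+2\rho(x)s^2\Big\}. \tag{4.4}$$

The coefficient of $s^2$ is positive on $\overline\Omega$, so $E$ is of class $C^1$. Let $s$ be the minimum point and $\xi=A^{-1}(q-s\nabla\rho)$. Then $\xi\cdot\nabla\rho=2\rho s$ and $\nabla_qE=2\xi$. Moreover,

$$\nabla_xE\cdot a=D^3\rho(a,\xi,\xi)+2s\langle A\xi,a\rangle+2s^2\,\nabla\rho\cdot a=D^3\rho(a,\xi,\xi)+2s\,q\cdot a .$$

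Put $\mathcal E(t)=E(y(t),\delta(t))$. The chain rule and (4.3) give

$$d\mathcal E=D^3\rho(y)(\dot y,\xi,\xi)\,dt+4s\,\rho(y)\,d(\mu^1-\mu^0).$$

The last term vanishes, because $\rho(y)=0$ on the supports of the measures. Since $\langle A\xi,\xi\rangle\le\mathcal E$, we obtain

$$|\dot{\mathcal E}|\le2\kappa\,\mathcal E\qquad\text{a.e.} \tag{4.5}$$

We claim that $\mathcal E\equiv0$. If $\lambda>\kappa$, this follows from (4.5) and the bound $\mathcal E(t)\le Ce^{-2\lambda t}$.

Now let $n=2$. If $y(t)\in\Omega$ for all $t>0$, then $\delta$ is constant, and hence zero. Otherwise, let $y(t_1)\in\Gamma$ with $t_1>0$, and put $\nu=\nabla\rho(y(t_1))$. By (4.5) it suffices to show that $\mathcal E(t_1)=0$, which means that $\delta(t_1)$ is a multiple of $\nu$. We may suppose that $\delta(t_1)\ne0$. Let $w_\pm$ be cluster points of $(y(t)-y(t_1))/(t-t_1)$ as $t\to t_1^\pm$. By (4.3), Lemma 4.3 and the state constraint,

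$$\delta(t_1)\cdot w_\pm=0,\qquad b\cdot w_\pm\ge1,\qquad\nu\cdot w_-\le0\le\nu\cdot w_+ .$$

In the plane, the first two relations force $w_-$ to be a positive multiple of $w_+\neq0$. The third then gives $\nu\cdot w_+=0$. So $\delta(t_1)$ is parallel to $\nu$, and the claim is proved.

Finally, suppose that $\delta\ne0$ on an open interval. Since $\mathcal E=0$, on this interval $y\in\Gamma$ and $\delta$ is parallel to $\nabla\rho(y)$. By (4.3), $d\delta$ is parallel to $\delta$, so $\delta/|\delta|$ is constant. The normal to $\Gamma$ at $y$ is then constant, and so is $y$, by strict convexity. Now (3.3) gives $G(y,p^1,0)=0$, which contradicts Lemma 4.3. $\square$

*Proof of Theorem 4.1.* Combine Lemma 4.5 with Theorem 3.1. $\square$

**Remark 4.6.** Assumption (H3) cannot be omitted from Theorem 4.1. Let $\Omega$ be the unit disc centered at $(0,1)$, let $B$ be the closed unit disc, and take $\lambda=4$ and $L=(a_1-x_1)^2+|a_2|$. The lower half of $\Gamma$ is a graph $x_2=\varphi(x_1)$ with $x_1^2/2\le\varphi(x_1)\le x_1^2$.

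Fix $K>1$ and let $r>0$ be small. Starting at $(r,Kr^2)$, follow $\dot y=(y_1,0)$ until $y_1=\sqrt K\,r$, and then stop. This shows that $v(r,Kr^2)\le r^2/(4K)$.

Next, consider a trajectory starting at $(r,\varphi(r))$. If $y_1(1)\ge2r$, then $\int_0^1|\dot y_2|\,dt\ge r^2$. Otherwise, by variation of constants, $\int_0^1(\dot y_1-y_1)^2dt\ge r^2/C$. Hence $v(r,\varphi(r))\ge c_0r^2$ for an absolute constant $c_0>0$.

Since $v\ge0$, the vertical second difference of $v$ at $(r,Kr^2)$ with step $Kr^2-\varphi(r)$ is at least $(c_0-1/(2K))r^2$. For large $K$, this contradicts (2.2) as $r\to0$.

To prove Theorem 4.2 we construct comparison trajectories that keep the optimal velocities and change only the time spent on each of them. Time changes also occur in the construction of [8]. The quadratic form below is a regularized dual of (4.4). Similar forms appear, combined with time changes, in Krylov's work on exit problems for controlled diffusions [12].

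*Proof of Theorem 4.2.* We may suppose that $0\in\Omega$. Fix $\beta\in(\kappa,\lambda/2)$. Denote by $R^2$ the quantity in parentheses in (4.1); it suffices to consider small $R>0$. Let $y$ be optimal at $x$, and let $p$ be a dual arc of $y$. Solve the linear equation

$$\dot\xi=c\,\dot y,\qquad c=\frac{\nabla\rho(y)\cdot\xi}{2(\rho(y)+R)},\qquad\xi(0)=h,$$

and put $\tau(t)=\int_0^tc\,ds$. Set

$$u=\nabla\rho(y)\cdot\xi,\qquad Q=\langle A(y)\xi,\xi\rangle+\frac{u^2}{2(\rho(y)+R)} .$$

Since $\dot u=-\langle A\dot y,\xi\rangle+c\,\nabla\rho\cdot\dot y$, we find

$$\dot Q=-D^3\rho(\dot y,\xi,\xi)+2c\langle A\dot y,\xi\rangle+2c\dot u-2c^2\,\nabla\rho\cdot\dot y=-D^3\rho(\dot y,\xi,\xi).$$

Thus $Q\le CR^2e^{2\beta t}$, and so

$$|\xi|\le CRe^{\beta t},\qquad|u|\le CRe^{\beta t}\sqrt{\rho(y)+R},\qquad|c|+|\tau|\le CR^{1/2}e^{\beta t}. \tag{4.6}$$

Define $T$ by $R^{1/2}e^{\beta T}=\varepsilon_0$, where $\varepsilon_0\in(0,1)$ is a constant so small that $|c|+|\tau|\le1$ on $[0,T]$. On this interval, (4.6) and Young's inequality give

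$$\rho(y\pm\xi)\ge\rho(y)-|u|-C|\xi|^2\ge-CR^{3/2}e^{\beta t}.$$

Put $\eta=KR^{3/2}e^{\beta t}\le KR$ and $z_\pm=(1-\eta)(y\pm\xi)$. The function $\rho$ is concave near $\overline\Omega$ and $\rho(0)>0$. Hence $z_\pm\in\Omega$ if the constant $K$ is large enough. Moreover, $\dot z_\pm=(1\pm c)\dot y+O(\eta)$.

Apply the dynamic programming inequality at $z_\pm(t)$ with the constant control $\dot y(t)$. Since $v$ is Lipschitz, we get

$$\frac d{dt}v(z_\pm)\ge(1\pm c)\big[\lambda v(z_\pm)-L(z_\pm,\dot y)\big]-C\eta\qquad\text{a.e. in }[0,T].$$

Multiply by $e^{-\lambda(t\pm\tau)}$ and integrate. As $e^{-\lambda T}\le CR$ and $|z_\pm(T)-y(T)|\le CR^{1/2}$, the result is

$$v(x\pm h)\le\int_0^Te^{-\lambda(t\pm\tau)}(1\pm c)L(y\pm\xi,\dot y)\,dt+e^{-\lambda(T\pm\tau(T))}v(y(T))+CR^{3/2}.$$

In the sum of these two inequalities, replace $L(y\pm\xi,\dot y)$ by $L(y,\dot y)$. The error is at most

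$$C\int_0^Te^{-\lambda t}\big(|\xi|^2+(|c|+|\tau|)|\xi|\big)dt\le CR^{3/2}.$$

By optimality and (3.3), $\frac d{dt}v(y)=\lambda v(y)-L(y,\dot y)=p\cdot\dot y$ almost everywhere. Therefore

$$\frac d{dt}\big[e^{-\lambda(t\pm\tau)}v(y)\big]=-e^{-\lambda(t\pm\tau)}\big[(1\pm c)L(y,\dot y)\pm p\cdot\dot\xi\,\big].$$

With $P=e^{-\lambda t}p$, we arrive at

$$v(x+h)+v(x-h)-2v(x)\le2\int_0^T\sinh(\lambda\tau)\,P\cdot\dot\xi\,dt+CR^{3/2}.$$

Integrate by parts, moving the derivative off $\xi$. By (4.6), $(|c|+|\tau|)|\xi|\le CR^{3/2}e^{2\beta t}$. Since $|P|\le Ce^{-\lambda t}$ and $2\beta<\lambda$, estimate (3.11) bounds all the resulting terms by $CR^{3/2}$. This proves (4.1). The last assertion follows from Theorem 2.1. $\square$

## 5. Characterization of the domains.

We say that $\lambda>0$ is *regular* for $\Omega$ if $v$ is semiconcave on $\overline\Omega$ for all data satisfying (H1)–(H3) with $B$ contained in the closed unit ball.

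**Theorem 5.1.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary.*

1. *If $\Omega$ is an ellipsoid, or if $n=2$ and $\Omega$ is strongly convex, then every $\lambda>0$ is regular.*
2. *If $n\ge3$ and $\Omega$ is strongly convex but not an ellipsoid, then there are $0<\lambda_0\le\lambda_1<\infty$ such that every $\lambda>\lambda_1$ is regular and no $\lambda\le\lambda_0$ is regular.*
3. *If $\Omega$ is not strongly convex, then no $\lambda>0$ is regular.*

The negative statements come from two constructions. In both, $B$ is the closed unit ball and $L_x$ is Lipschitz in $x$. The first one produces a jump of a dual arc.

**Lemma 5.2.** *Suppose that $\Gamma$ is of class $C^3$ and has a nonpositive principal curvature at some point. Then no $\lambda>0$ is regular.*

*Proof.* Choose coordinates in which this point is the origin and $\Omega$ is locally given by $x_n>\varphi(x_1,\dots,x_{n-1})$, with $\nabla\varphi(0)=0$ and $\partial_1^2\varphi(0)\le0$. Define

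$$X(x)=(x_1,\dots,x_{n-1},\,x_n-K|x_1|^3).$$

For $K$ large and $r>0$ small, $X^{-1}(se_1)\in\Omega$ whenever $0<|s|\le r$. Furthermore,

$$X_n(x)\ge-C|X(x)|^2\qquad\forall x\in\overline\Omega. \tag{5.1}$$

Put $Y(t)=r(1-e^{-t})e_1$ and $y=X^{-1}(Y)$ for $t\ge-\ln2$. If $r$ is small, then $|\dot y|\le1$.

Let $\sigma(s)=0$ for $s\ge0$, and $\sigma(s)=\frac12(1-s/r)^{-\lambda}$ for $s<0$. Thus $\sigma(Y_1(t))=\frac12e^{\lambda t}$ for $t<0$. Writing $b=DX(x)a$, define

$$M(x,a)=\Big(b_n+\sigma(x_1)x_1^2,\ \ \sqrt{1-\sigma(x_1)^2}\;x_1^2,\ \ (a_1+x_1-r)^2\Big)\in\mathbb R^3,$$

$$L(x,a)=|b+X(x)-re_1|^2+m\big(|M(x,a)|-x_1^2\big),$$

where $m>0$ will be chosen small. This cost is convex in $a$ and vanishes along $y$. It satisfies (H3) because $M(x,0)\ne0$.

On bounded sets, $M$ is $C^{1,1}$ in $x$ and

$$|M_x|\le C(|x_1|+|a_1+x_1-r|)\le C|M|^{1/2}.$$

Hence the $x$-gradient of $|M|$ is jointly continuous, and the second $x$-derivatives of $|M|$ are bounded. So (H2) holds and $L_x$ is Lipschitz in $x$.

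For $|s|\le r$, take the scalar product of $M$ with the unit vector $(\sigma(s),\sqrt{1-\sigma(s)^2},0)$. For $x\in\overline\Omega$ this yields

$$|M|-x_1^2\ge\sigma(s)b_n-Cx_1^2|\sigma(x_1)-\sigma(s)|^2\ge\sigma(s)b_n-C(x_1-s)^2. \tag{5.2}$$

Indeed, $\sigma$ is Lipschitz on each half-line, and $|x_1|\le|x_1-s|$ if $x_1$ and $s$ lie on different half-lines.

Let $t_1\in[-\ln2,0]$, and let $z$ be admissible on $[t_1,\infty)$. Put $\zeta=X(z)-Y$ and $I=\int_{t_1}^\infty e^{-\lambda t}|\dot\zeta+\zeta|^2dt$. By (5.2) with $s=Y_1(t)$,

$$\int_{t_1}^\infty e^{-\lambda t}L(z,\dot z)\,dt\ge I-Cm\int_{t_1}^\infty e^{-\lambda t}|\zeta|^2dt+\frac m2\big(\zeta_n(0)-\zeta_n(t_1)\big). \tag{5.3}$$

The inequality $\frac d{dt}(e^{-\lambda t}|\zeta|^2)\le e^{-\lambda t}(|\dot\zeta+\zeta|^2-|\zeta|^2)$ gives

$$|\zeta(0)|^2+\int_{t_1}^\infty e^{-\lambda t}|\zeta|^2dt\le C\big(I+|\zeta(t_1)|^2\big).$$

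Also, $\zeta_n(0)\ge-C|\zeta(0)|^2$ by (5.1). If $m$ is small, independently of $t_1$, we deduce that

$$v(x)\ge-\frac m2e^{\lambda t_1}X_n(x)-C|X(x)-Y(t_1)|^2\qquad\forall x\in\overline\Omega. \tag{5.4}$$

In particular, $v(y(t_1))=0$. When $t_1=0$ the last term of (5.3) vanishes, and we obtain the further bound $v(x)\ge-C|X(x)|^2$.

Suppose now that $v$ is semiconcave on $\overline\Omega$ with modulus $\omega$. Let $h>0$ and $t_1<0$ be close to $0$, so that $y(t_1)\in\Omega$. Apply (2.2) at $y(t_1)$ on the segment $[y(t_1)-\varepsilon e_n,\,y(t_1)+he_n]$. Using (5.4) at the lower endpoint and letting $\varepsilon\to0$, we get

$$v(y(t_1)+he_n)\le-\frac m2e^{\lambda t_1}h+h\,\omega(2h).$$

As $t_1\to0$, this gives $-Ch^2\le v(he_n)\le-mh/2+h\,\omega(2h)$, which is false for small $h$. $\square$

The second construction produces a decaying solution of the relations (4.3).

**Lemma 5.3.** *Let $n\ge3$, and let $\Omega$ be a strongly convex $C^\infty$ domain that is not an ellipsoid. Then there exist a smooth $2\pi$-periodic curve $y$ on $\Gamma$, a smooth arc $\delta:[0,\infty)\to\mathbb R^n$ and a number $\lambda_0>0$ such that:*

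- *(i) $0<|\dot y|\le1$, and both $y$ and $\dot y$ are embeddings of $\mathbb R/2\pi\mathbb Z$;*
- *(ii) $\dot\delta$ is parallel to $\nabla\rho(y)$, and $\delta\cdot\dot y=\delta\cdot\ddot y=0$;*
- *(iii) $|\delta(t)|+|\dot\delta(t)|\le Ce^{-\lambda_0t}$, and $\delta(0)$ is not normal to $\Gamma$ at $y(0)$.*

*Proof.* Let $\varphi$ be given by Theorem 2.2. The function

$$F(q)=\frac{D^3\varphi(0)(q,q,q)}{D^2\varphi(0)(q,q)},\qquad F(0)=0,$$

is odd and homogeneous of degree one, but it is not linear. Hence it fails to be linear on some two-dimensional subspace of $\mathbb R^{n-1}$. Let $q(t)$ be the unit circle of this subspace, parametrized by arc length. Then $F(q(t))$ has mean zero and has a nonzero Fourier coefficient of some order $k\ge2$. For a suitable $t_0$, the function $g(t)=1+\frac12\cos(kt-t_0)$ therefore satisfies

$$\int_0^{2\pi}g\,F(q)\,dt<0,\qquad\int_0^{2\pi}g\,q\,dt=0 .$$

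Put $u(t)=\varepsilon\int_0^tg\,q\,ds$ and $y=(u,\varphi(u))$. Then $u$ is a closed convex plane curve, and $\dot u=\varepsilon gq$ is a polar graph. So (i) holds for small $\varepsilon>0$. With $S(t)=D^2\varphi(u(t))$, we also have

$$J:=\int_0^{2\pi}\frac{D^3\varphi(u)(\dot u,\dot u,\dot u)}{\langle S\dot u,\dot u\rangle}\,dt=\varepsilon\int_0^{2\pi}g\,F(q)\,dt+O(\varepsilon^2)<0 .$$

Consider the periodic linear system in $\mathbb R^{n-1}$

$$\dot\theta=s\,S\dot u,\qquad s=-\frac{\theta\cdot\ddot u}{\langle S\dot u,\dot u\rangle}. \tag{5.5}$$

The trace of its matrix is

$$-\frac{\langle S\dot u,\ddot u\rangle}{\langle S\dot u,\dot u\rangle}=-\frac12\frac d{dt}\ln\langle S\dot u,\dot u\rangle+\frac12\,\frac{D^3\varphi(u)(\dot u,\dot u,\dot u)}{\langle S\dot u,\dot u\rangle}.$$

So the monodromy matrix has determinant $e^{J/2}<1$, and hence an eigenvalue of modulus less than one. Consequently, (5.5) has a nonzero real solution with $|\theta(t)|\le Ce^{-\lambda_0t}$ for some $\lambda_0>0$. By (5.5) the product $\theta\cdot\dot u$ is constant, and so it is zero.

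Set $\delta=(\theta-s\nabla\varphi(u),\,s)$. Then $\dot\delta=\dot s\,(-\nabla\varphi(u),1)$ is normal to $\Gamma$. For any tangent vector $(w,\nabla\varphi(u)\cdot w)$ we have

$$\delta\cdot(w,\nabla\varphi(u)\cdot w)=\theta\cdot w .$$

It follows that $\delta(0)$ is not normal to $\Gamma$ and that $\delta\cdot\dot y=0$. Differentiating the last identity gives $\delta\cdot\ddot y=0$. Finally, $\delta$ and $\dot\delta$ are linear in $\theta$ with periodic coefficients, so they decay as stated. $\square$

*Proof of Theorem 5.1.* Statement 1 and the existence of $\lambda_1$ follow from Theorem 4.1, with $\kappa$ computed for the unit ball. Statement 3 is Lemma 5.2. It remains to show that, in the setting of Lemma 5.3, no $\lambda\in(0,\lambda_0]$ is regular.

Let $\Psi$ be a smooth parametrization of a tubular neighborhood of the curve $y$ in $\mathbb R^n$ by $(\mathbb R/2\pi\mathbb Z)\times D$, where $D$ is a ball in $\mathbb R^{n-1}$ and $\Psi(t,0)=y(t)$. Let $V$ be a smooth vector field on $\mathbb R^n$ that coincides with the coordinate field $\partial_t\Psi$ near the curve.

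Denote by $\Lambda$ the image of $\dot y$, and put $\ell(a)=\chi(\operatorname{dist}(a,\Lambda))$. Here $\chi$ is smooth and nondecreasing, $\chi(r)=r$ near $0$, and $\chi$ is constant beyond a small radius. Near $\Lambda$ the function $\ell$ is the norm of a smooth map, and elsewhere it is smooth. So $|a|^2+m\ell(a)$ is convex for some $m>0$. Since $0\notin\Lambda$, the cost

$$L(x,a)=|a-V(x)|^2+m\,\ell(a)+\rho(x)$$

satisfies (H2) and (H3). It is nonnegative on $\overline\Omega\times B$ and vanishes along $y$. Thus $v(x_0)=0$, where $x_0=y(0)$.

Let $z$ be optimal at a point $x$ near $x_0$. Put $\zeta(t)=\Psi^{-1}(z(t))-(t,0)$, lifting the first coordinate to $\mathbb R$. Let $T\le\infty$ be the first time at which $|\zeta|$ reaches a small fixed number $r_0$. Before $T$ we have $|z-y|\le C|\zeta|$ and $|\dot\zeta|\le C|\dot z-V(z)|$. Integrating the inequality

$$\frac d{dt}\big(e^{-\lambda t}|\zeta|^2\big)\le e^{-\lambda t}\Big(\frac2\lambda|\dot\zeta|^2-\frac\lambda2|\zeta|^2\Big),$$

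we obtain, for all finite $t\le T$,

$$e^{-\lambda t}|\zeta(t)|^2+\int_0^te^{-\lambda s}|\zeta|^2ds\le C\big(v(x)+|x-x_0|^2\big). \tag{5.6}$$

Since $\rho(y)=0$, we have $|\nabla\rho(y)\cdot(z-y)|\le\rho(z)+C|z-y|^2$. Moreover, $\delta(t)$ is orthogonal to the embedded curve $\Lambda$ at $\dot y(t)$, so that

$$|\delta\cdot(a-\dot y)|\le C|\delta|\big(\ell(a)+|a-\dot y|^2\big)\qquad\forall a\in B.$$

Finally, $|\dot z-\dot y|\le|\dot z-V(z)|+C|z-y|$. These bounds, Lemma 5.3 and the assumption $\lambda\le\lambda_0$ give

$$\Big|\frac d{dt}\big[\delta\cdot(z-y)\big]\Big|\le Ce^{-\lambda t}\big(L(z,\dot z)+|\zeta|^2\big)\qquad\text{a.e. in }(0,T).$$

If $T=\infty$, then $\delta\cdot(z-y)$ tends to $0$. If $T<\infty$, its absolute value at $T$ is at most $Ce^{-\lambda T}=Cr_0^{-2}e^{-\lambda T}|\zeta(T)|^2$. In both cases (5.6) yields

$$|\delta(0)\cdot(x-x_0)|\le C\big(v(x)+|x-x_0|^2\big). \tag{5.7}$$

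Choose a vector $w$ tangent to $\Gamma$ at $x_0$ with $\delta(0)\cdot w\ne0$. For a large constant $K$ and small $h>0$, the points $x_0\pm hw+Kh^2\nabla\rho(x_0)$ belong to $\Omega$. By (5.7), $v\ge h/C$ at both points. At their midpoint $v\le Ch^2$, because $v$ is Lipschitz. Hence (2.2) fails for every modulus. $\square$

## 6. Some applications.

Theorem 3.1 also answers the complementary question, in which the control set is fixed and the domain is arbitrary. We consider costs that do not depend on the control, as in [8].

**Theorem 6.1.** *Let $n\ge2$ and $\lambda>0$, and let $B$ satisfy (H1). If $B$ has a unique supporting hyperplane at each boundary point, then $v$ is semiconcave on $\overline\Omega$ for every bounded $C^1$ domain and every $C^1$ cost $L=L(x)$. Otherwise, there are a bounded $C^\infty$ domain and a quadratic cost $L(x)$ for which $v$ is not even locally semiconcave in $\Omega$.*

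*Proof.* Assume that the supporting hyperplanes are unique. Then, given $x\in\overline\Omega$ and $a\in B$, at most one vector $q$ satisfies

$$G(x,q,\cdot)\ge0\ \text{ on }B,\qquad G(x,q,a)=0. \tag{6.1}$$

Indeed, if $L(x)=\lambda v(x)$, then $q=0$ by (H1). Otherwise $-q/(L(x)-\lambda v(x))$ is the unique linear form whose maximum over $B$ equals $1$ and is attained at $a$.

By (3.2) and (3.3), two dual arcs of an optimal trajectory $y$ therefore agree almost everywhere, and so they have the same limit $p(0+)$. Let $x=y(0)$, and let $a\in B$ be a cluster point of $(y(t)-x)/t$ as $t\to0^+$. Averaging (3.3), we get $G(x,p(0+),a)=0$. If $x\in\Gamma$, then $\nabla\rho(x)\cdot a\ge0$, so

$$0\le G(x,p(0),a)=-\mu(\{0\})\,\nabla\rho(x)\cdot a\le0 .$$

Thus $p(0)$ and $p(0+)$ both satisfy (6.1), and they coincide. This equality is obvious if $x\in\Omega$. Theorem 3.1 now applies.

Conversely, suppose that two distinct linear forms attain their maximum $1$ over $B$ at the same point. Take their half-sum and half-difference as the coordinates $x_1$ and $x_n$. Completing the coordinates suitably, we have $e_1\in B\subset\{a:a_1+|a_n|\le1\}$. Let $L(x)=(1-x_1)^2$ and

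$$\Omega=\Big\{x:\ \frac{x_1^2}4+\sum_{1<i<n}x_i^2+(x_n-1+x_1^2)^2<1\Big\}.$$

Then $-e_1\in\Omega$ and $[-e_1,e_1]\subset\overline\Omega$. Every trajectory starting on $\{x_1=-1\}$ satisfies $y_1(t)\le t-1$. Hence, for small $h>0$,

$$v(-e_1+he_n)\ge v(-e_1)=\int_0^2e^{-\lambda t}(2-t)^2dt .$$

An admissible trajectory can meet $\{x_1=0\}$ only where $x_n\ge0$. If it starts at $-e_1-he_n$, it therefore satisfies $y_1(t)\le t-1-h$ for $t\ge1+h$. So $v(-e_1-he_n)\ge v(-e_1)+h/C$. The second difference of $v$ at $-e_1$ is then at least $h/C$. $\square$

We return to strongly convex domains and describe the superdifferential of $v$ in terms of optimal trajectories. For the exit time problem, results of this kind are given in [8, Section 5].

**Theorem 6.2.** *Under the assumptions of Theorem 4.1, each optimal trajectory $y$ has a unique dual arc $p_y$, and this arc is continuous. Moreover, $p_y(t)\in\nabla^+v(y(t))$ whenever $y(t)\in\Omega$, and*

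$$\nabla^+v(x)=\operatorname{co}\{p_y(0):\ y\text{ is optimal at }x\}\qquad\forall x\in\Omega. \tag{6.2}$$

*In particular, $v$ is differentiable at every point of $\Omega$ from which only one optimal trajectory starts.*

*Proof.* The first assertion is contained in Lemmas 4.4 and 4.5. Let $y$ be optimal at $x\in\Omega$. Lemma 3.2, with $x_k=x$, $y_k=y$ and an arbitrary sequence $h_k$, shows that $p_y(0)\in\nabla^+v(x)$. By Remark 3.3, the same holds at later times.

Now let $q=\lim\nabla v(x_k)$, where $x_k\to x$ are points of differentiability. We may assume that optimal trajectories at $x_k$ converge to some $y$. Given a unit vector $w$, choose $\varepsilon_k\to0^+$ so that

$$v(x_k+\varepsilon_kw)-v(x_k)=\varepsilon_k\,q\cdot w+o(\varepsilon_k).$$

Lemma 3.2 gives $q\cdot w\le p_y(0)\cdot w$. Since $w$ is arbitrary, $q=p_y(0)$. Theorem 2.1 now yields (6.2). The last assertion follows because a semiconcave function is differentiable wherever its superdifferential is a singleton. $\square$

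For convex problems, the theorem of Benveniste and Scheinkman [4] gives differentiability of the value function when optimal paths are interior; see [15] for extensions to constrained paths. In the present setting the trajectory may run along $\Gamma$ while the control lies on an edge of $B$.

**Corollary 6.3.** *Under the assumptions of Theorem 4.1, suppose that $L$ is jointly convex on $\overline\Omega\times B$. Then $v\in C^1(\overline\Omega)$.*

*Proof.* The function $v$ is convex and semiconcave. Hence it is differentiable in $\Omega$, and

$$0\le v(x')-v(x)-\nabla v(x)\cdot(x'-x)\le|x'-x|\,\omega(|x'-x|)\qquad\forall x\in\Omega,\ x'\in\overline\Omega .$$

Every cluster point of $\nabla v$ at a point of $\overline\Omega$ satisfies the same two inequalities, and these determine it uniquely. Since $\nabla v$ is bounded, it extends continuously to $\overline\Omega$. $\square$
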